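# A Short Proof of the Gaussian Quantile Regret Bound, with a Correction and the Sharp Constant

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The regret transform bound of Quadrianto, Kersting, Reid, Caetano and Buntine controls the pinball regret of a Gaussian quantile estimate by a Kullback–Leibler divergence. As printed, the bound is false at every quantile level below one half once the true variance is large. In this paper, we correct one coefficient and prove the resulting bound in two lines of inequalities. A second elementary argument gives the best possible constant. It yields the printed bound, unchanged, for every quantile level and true variance at which that statement is true.**

*Keywords*—**Quantile Regression; Gaussian Processes; Regret Bounds**

## I. Introduction

A convenient way to estimate a conditional quantile is to fit a Gaussian predictive distribution and report its quantile. One then wants to know that a good fit gives a good estimate. Theorem 5 of Quadrianto et al. [1] offers such a guarantee. It asserts that if the true distribution $p=\mathcal N(\mu,\sigma^2)$ and the prediction $p_*=\mathcal N(\mu_*,\sigma_*^2)$ satisfy $KL(p_*\|p)\le\epsilon$, then the $\tau$-th quantile $q^*_\tau$ of $p_*$ has regret

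$$\Delta\mathcal R_\tau(q^*_\tau)\le\sqrt{2\epsilon}\,(\tau\sigma+1)\,(|\Phi^{-1}(\tau)|+1).\tag{1}$$

This statement cannot be proved in its printed generality, because it is false. In Example 1 below, the left side exceeds 29 and the right side is less than 23. The reason is that the pinball loss has two slopes, of sizes $\tau$ and $1-\tau$, and the coefficient of $\sigma$ must allow for the larger one, $\bar\tau:=\max\{\tau,1-\tau\}$.

**Our contributions:**

- A two-step proof of (1) with $\bar\tau\sigma$ in place of $\tau\sigma+1$. This already gives (1) itself whenever $\tau\ge1/2$ or $\sigma\le1$ (Theorem 2).
- A short proof of the stronger bound $\Delta\mathcal R_\tau(q_\tau^*)\le\bar\tau\sigma\sqrt{2\epsilon}$, whose constant is optimal (Theorem 4).
- A proof of (1) for all pairs $(\tau,\sigma)$ at which it is valid, and a disproof for all other pairs (Corollary 5).

## II. Related Work

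The closest work is [1], which contains the only argument for (1) known to us. It evaluates the Gaussian risk in closed form, splits the regret into three terms, and uses second derivatives to estimate the Lipschitz constants of the two nonlinear terms. It then bounds the errors in the mean and standard deviation through $\ln x\le x-1$. We keep this last idea and reprove it in Lemma 3. All the preceding steps are replaced by the familiar fact that the loss itself is Lipschitz.

The representation of pinball regret as an integral of the distribution function is standard. See Steinwart and Christmann [2, Proposition 4.1], or Chen and Ma [3, Section 2] for the equivalent newsvendor problem.

Another approach goes through optimal transport. For a Lipschitz loss, the regret of optimizing against the wrong distribution is at most twice the Lipschitz constant times the Wasserstein distance; Besbes et al. [4] develop bounds of this kind. Combined with Talagrand's inequality [5], this gives $2\bar\tau\sigma\sqrt{2\epsilon}$. That is twice the sharp bound, and at the median it does not imply (1) when $\sigma>2$. One case in our proof of Theorem 4 borrows the idea of the monotone coupling from this literature. None of our proofs relies on a cited result.

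## III. Quantile Regret as an Integral

Throughout, $\tau\in(0,1)$ and $\sigma,\sigma_*>0$. The variable $Z$ is standard Gaussian with density $\phi$ and CDF $\Phi$, and $z:=\Phi^{-1}(\tau)$.

**Definition 1 (Risk and Regret):** The pinball loss is $\mathcal L_\tau(\xi):=\max\{\tau\xi,(\tau-1)\xi\}$. An estimate $q$ has risk $\mathcal R_\tau(q):=\mathbf E_{y\sim p}[\mathcal L_\tau(y-q)]$ and regret $\Delta\mathcal R_\tau(q):=\mathcal R_\tau(q)-\min_{q'}\mathcal R_\tau(q')$.

For $q\ne y$, the derivative of $\mathcal L_\tau(y-q)$ in $q$ is $\mathbf 1\{y<q\}-\tau$. By dominated convergence, $\mathcal R_\tau'(q)=\Phi((q-\mu)/\sigma)-\tau$. The risk is therefore minimized at $q^{opt}=\mu+\sigma z$, and in the same way the estimator obtained from $p_*$ is $q_\tau^*=\mu_*+\sigma_*z$.

We measure the prediction in the units of $p$ by setting

$$m:=\frac{\mu_*-\mu}{\sigma},\qquad s:=\frac{\sigma_*}{\sigma},\qquad u:=\frac{q^*_\tau-\mu}{\sigma}=m+sz.$$

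Integrating $\mathcal R'_\tau$ from $q^{opt}$ to $q_\tau^*$, and then integrating by parts, gives $\Delta\mathcal R_\tau(q^*_\tau)=\sigma r$, where

$$r:=\int_z^u(\Phi(t)-\tau)\,dt=\int_z^u(u-t)\,\phi(t)\,dt.\tag{2}$$

This formula is not needed until Section V.

## IV. Regret Transform Bound

**Theorem 2 (Corrected Bound):** If $p=\mathcal N(\mu,\sigma^2)$ and $p_*=\mathcal N(\mu_*,\sigma_*^2)$ satisfy $KL(p_*\|p)\le\epsilon$, then

$$\Delta\mathcal R_\tau(q^*_\tau)\le\sqrt{2\epsilon}\;\bar\tau\sigma\,(|z|+1).\tag{3}$$

For $\tau\ge1/2$, this is (1) with the factor $\tau\sigma+1$ improved to $\tau\sigma$. It also implies (1) at every level when $\sigma\le1$, since then $\bar\tau\sigma\le1$.

The divergence enters the proof only through the following lemma.

**Lemma 3:** If $KL(p_*\|p)\le\epsilon$, then $d:=\sqrt{m^2+(s-1)^2}\le\sqrt{2\epsilon}$.

*Proof:* At the point $\mu_*+\sigma_*Z$, the function $2\ln(p_*/p)$ equals $(m+sZ)^2-Z^2-2\ln s$. Taking expectations and using $\ln s\le s-1$,

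$$2\epsilon\ \ge\ m^2+s^2-1-2\ln s\ \ge\ m^2+(s-1)^2.\qquad\blacksquare$$

*Proof:* [Theorem 2] The loss is $\bar\tau$-Lipschitz, hence so is its average $\mathcal R_\tau$. By Lemma 3, both $|m|$ and $|s-1|$ are at most $\sqrt{2\epsilon}$, so

$$\Delta\mathcal R_\tau(q^*_\tau)\le\bar\tau\,|q^*_\tau-q^{opt}|=\bar\tau\sigma\,|m+(s-1)z|\le\bar\tau\sigma\sqrt{2\epsilon}\,(1+|z|).\qquad\blacksquare$$

## V. Sharp Regret Transform Bound

To reach the remaining valid cases of (1), we remove the factor $|z|+1$ from (3).

**Theorem 4 (Sharp Bound):** Under the assumptions of Theorem 2,

$$\Delta\mathcal R_\tau(q^*_\tau)\le\bar\tau\sigma\sqrt{2\epsilon}.\tag{4}$$

For each $\tau$ and $p$, no constant smaller than $\bar\tau\sigma$ works for all $p_*$ and $\epsilon$.

Thus the regret bound need not blow up at extreme levels. An error in the variance can move an extreme quantile a long way, but movement within the tail costs little.

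We will use a standard tail estimate. Integrating $\phi(w+t)\le e^{-w^2/2}\phi(t)$ over $t\ge0$ gives

$$1-\Phi(w)\le\tfrac12e^{-w^2/2}\qquad(w\ge0).\tag{5}$$

*Proof:* [Theorem 4] By Lemma 3 it suffices to show $r\le\bar\tau d$. Let $A$ be the event that $Z$ lies between $z$ and $u$, so that (2) reads

$$r=\mathbf E\big[\,|u-Z|\,\mathbf 1_A\big].$$

Replacing $(\tau,m)$ by $(1-\tau,-m)$ negates $z$ and $u$ and preserves $r$, $d$ and $\bar\tau$. We may therefore assume $z\ge0$, so that $\bar\tau=\tau\ge1/2$.

*Case $u>z$.* Here $\Pr(A)\le1-\tau$. By Cauchy–Schwarz, $u-z=m+(s-1)z\le d\sqrt{1+z^2}\le d\,e^{z^2/2}$. Hence (5) gives

$$r\le(1-\tau)(u-z)\le d/2\le\tau d.$$

*Case $|u|\le z$.* Here $\Pr(A)\le\Pr(|Z|\le z)=2\tau-1\le\tau^2$. On $A$ we have $Z\le z$, so $|u-Z|=Z-m-sz\le(1-s)Z-m$. The last variable has second moment $d^2$, so Cauchy–Schwarz gives

$$r\le d\sqrt{\Pr(A)}\le\tau d.$$

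*Case $u<-z$.* Here $\Pr(A)\le\tau$ and $\mathbf E[Z\mathbf 1_A]=\phi(u)-\phi(z)\le0$. Also $m=u-sz\le u<0$. Hence

$$r=\mathbf E[Z\mathbf 1_A]+|u|\Pr(A)\le\tau|m|\le\tau d.$$

This proves (4). For optimality, take $s=1$ and $\epsilon=KL(p_*\|p)=m^2/2$. By (2),

$$\frac{\Delta\mathcal R_\tau(q^*_\tau)}{\sigma\sqrt{2\epsilon}}=\frac1{|m|}\int_z^{z+m}(\Phi(t)-\tau)\,dt,$$

which tends to $1-\tau$ as $m\to+\infty$ and to $\tau$ as $m\to-\infty$. ■

**Corollary 5 (Exact Range of the Printed Bound):** Fix $\tau$ and $p$. Inequality (1) holds for all Gaussian $p_*$ and all $\epsilon\ge KL(p_*\|p)$ if and only if either $\tau\ge1/2$, or $\tau<1/2$ and

$$\sigma\le\frac{1+|z|}{1-2\tau-\tau|z|}.\tag{6}$$

The denominator is positive for every $\tau<1/2$.

*Proof:* By the two parts of Theorem 4, the statement holds exactly when $\bar\tau\sigma\le(\tau\sigma+1)(1+|z|)$. This is automatic for $\tau\ge1/2$. For $\tau<1/2$ it rearranges to (6), because by (5)

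$$1-2\tau=\Pr(|Z|\le|z|)\ge2|z|\phi(z)>\tfrac12|z|e^{-z^2/2}\ge\tau|z|.\qquad\blacksquare$$

## VI. Counterexamples

We give two explicit failures of (1). The first can be checked directly from Definition 1. The second shows that no universal smallness assumption on $\epsilon$ repairs the statement. Both have $\sigma_*=\sigma$, so reversing the arguments of the divergence does not help either.

**Example 1 (Lowest Decile)** Let $\tau=0.1$, so that $-1.3<z<0$. Take $p=\mathcal N(0,10^2)$, $p_*=\mathcal N(50,10^2)$ and $\epsilon=KL(p_*\|p)=12.5$. The right side of (1) is less than $5\cdot2\cdot2.3=23$. On the other hand, $q^*_\tau>37$ and $\mathcal L_\tau(y-q)\ge0.9\,(q-y)$, so $\mathcal R_\tau(q^*_\tau)>33$. Since $\mathcal R_\tau(q^{opt})\le\mathcal R_\tau(0)=10/\sqrt{2\pi}<4$, the regret exceeds 29.

**Example 2 (Arbitrarily Small Divergence)** Fix any $\epsilon>0$ and put $h=\sqrt{\epsilon/2}$. For $\tau<1/2$ take $\sigma=1/\tau$, $s=1$ and $m=2h$, so that $KL(p_*\|p)=\epsilon$. For $t\le z$ we have $\phi(t+h)\ge e^{h|z|-h^2/2}\phi(t)$, and integrating gives $\Phi(z+h)\ge\tau e^{h|z|-h^2/2}$. Keeping only the range $[z+h,z+2h]$ of the first integral in (2), we obtain

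$$\Delta\mathcal R_\tau(q^*_\tau)\ge h\big(e^{h|z|-h^2/2}-1\big).$$

The right side of (1) equals $4h(1+|z|)$, which is smaller once $\tau$ is close enough to $0$.

*Remark:* The failure can be traced to Lemma 6 of [1], which assigns the Lipschitz constant $1/\sigma$ to $q\mapsto(\mu-q)\Phi((q-\mu)/\sigma)$. The derivatives computed there belong to the function with the Gaussian density in place of the CDF. The actual slope tends to $-1$ as $q\to\infty$, so that lemma fails for every $\sigma>1$.

## VII. Conclusions and Future Research

After one coefficient is corrected, the regret transform bound of [1] follows from the Lipschitz property of the pinball loss and the inequality $\ln s\le s-1$. The optimal bound proportional to $\sqrt\epsilon$ is $\max\{\tau,1-\tau\}\,\sigma\sqrt{2\epsilon}$, and it determines exactly the pairs $(\tau,\sigma)$ for which the printed statement holds. The qualitative conclusion of [1] stands: an accurate Gaussian prediction has small quantile regret, and this holds uniformly in the level.

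The Lipschitz step applies to any location–scale family with finite mean. It would be useful to find analogues of Lemma 3, and the corresponding sharp constants, for families with heavier tails.
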